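\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Num}{\mathcal{N}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\wt}{\mathrm{w}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{On the number of equivalence classes\\ of linear codes with given minimum distance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
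We estimate the number of linear codes of length $n$, dimension $k$ and minimum distance at least $d$ over a fixed field $\F_q$, individually and up to equivalence. Suppose that $k/n$ stays away from $0$, and $d/n$ from $0$ and $1-1/q$. Let $\lambda$ be the suitably normalised factor by which the parameters exceed the Gilbert--Varshamov bound. We prove that, for a constant $c>0$, the distance condition multiplies the count by $(1+o(1))e^{-\lambda}$ if $\lambda\le cn$, and by $O((1+\lambda/n)^{-cn})$ for every $\lambda$. In particular, at a rate exceeding the Gilbert--Varshamov rate by $\varepsilon$, at most a fraction $q^{-\Omega(\varepsilon n^2)}$ of the codes have the required distance. The order $n^2$ is optimal whenever such codes exist. We deduce an asymptotic formula for the number of inequivalent codes of any dimension and distance at least $d$, for $d\le\delta_1n$, where $\delta_1$ is a constant slightly larger than the Gilbert--Varshamov distance at rate $1/2$. Inside this range, the discrete Gaussian law of the dimension found by Di Giusto and Ravagnani first deforms and then collapses onto at most two values. The main tool is a new inequality for the number of subspaces avoiding a cone.
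\end{abstract}

\section{Introduction}

A linear code is usually described by its length $n$, its dimension $k$ and its minimum distance. The number of codes with prescribed $n$ and $k$ is a $q$-binomial coefficient. Requiring in addition that the distance be at least $d$ turns the count into an instance of the critical problem of Crapo and Rota~\cite{CR,Dowling}, for which no usable general formula is known.

Di Giusto and Ravagnani~\cite{DGR} point to this problem, and to the enumeration of codes up to equivalence, as two basic counting questions of coding theory. They answer the second one asymptotically for $k$ close to $n/2$. They also show that the dimension of a random equivalence class, centred at $n/2$, tends to a discrete Gaussian distribution. Their results impose no condition on the distance. In this paper we treat the two questions together.

The relevant parameter is
\begin{equation}\label{eq:lambda}
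\lambda=\lambda(k,n,d)=q^{k-n}\sum_{i=1}^{d-1}\binom ni(q-1)^{i-1}.
\end{equation}
The Gilbert--Varshamov (GV) bound corresponds to $\lambda$ of order $1$. Let $\Num_{k,n,d}$ be the number of permutation, monomial or semilinear classes of codes with the given parameters. Let $\omega_n$ be the order of the corresponding group modulo scalars, and let $K_q=\prod_{j\ge1}(1-q^{-j})$. Fix $q$, keep $k/n$ away from $0$, and keep $d/n$ away from $0$ and $1-1/q$. Our main result, Theorem~\ref{thm:main}, gives a constant $c>0$ such that, as $n\to\infty$,
\begin{align}
\Num_{k,n,d}&\sim\frac{q^{k(n-k)}}{K_q\,\omega_n}\,e^{-\lambda}&&\text{if }\lambda\le cn,\label{eq:intro1}\\
\Num_{k,n,d}&\le\frac{16\,q^{k(n-k)}}{\omega_n}\Bigl(1+\frac\lambda n\Bigr)^{-cn}&&\text{for every }\lambda.\label{eq:intro2}
\end{align}
With $\omega_n=1$, the same estimates count individual codes.

The heart of the paper is~\eqref{eq:intro2}. Once $\lambda$ reaches order $n$, each further dimension multiplies the last factor by $q^{-\Omega(n)}$. A random linear code therefore exceeds the GV rate by a fixed $\varepsilon>0$ with probability at most $q^{-\Omega(\varepsilon n^2)}$. There are only $q^{O(n^2)}$ codes, so the order $n^2$ is optimal for any parameters at which a code exists.

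We then sum over the dimension. Let $\delta_*$ be the relative GV distance at rate $1/2$, which is about $0.110$ for $q=2$. In Theorem~\ref{thm:total} we find a constant $\delta_1>\delta_*$ such that, for $1\le d\le\delta_1n$,
\begin{equation}\label{eq:intro3}
\sum_k\Num_{k,n,d}\sim\frac{q^{n^2/4}}{K_q\,\omega_n}\sum_{r\in\frac n2+\Z}q^{-r^2}e^{-yq^r},\qquad y=\lambda(n/2,n,d).
\end{equation}
For $y=0$ the series is one of the Jacobi constants in~\cite{DGR}. Formula~\eqref{eq:intro3} exhibits a phase transition at $\delta_*$. For relative distance $\delta<\delta_*$, the dimension remains a discrete Gaussian. For $\delta_*<\delta\le\delta_1$ it is concentrated on at most two values, and almost every code of distance at least $\lfloor\delta n\rfloor$ exceeds the GV size by a factor of order exactly $n$. Our proof gives a value of $\delta_1$ only slightly above $\delta_*$, and we obtain no asymptotic formula for the sum beyond it.

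We now describe earlier work. The total number of inequivalent codes was determined by Wild and Hou; see~\cite{Wild,Hou05,Hou09}. For the proportion of codes with distance at least $d$, the second moment method gives the bound $O(1/\lambda)$, which is exponentially small in $n$ above the GV rate; see~\cite{BF}, and~\cite{GR} for arbitrary cones. Hao, Huang, Livshyts and Tikhomirov~\cite{HHLT} approximate this proportion with an additive error $e^{-\Omega(\sqrt n)}$. This gives the Poisson formula for individual codes when $\lambda$ is at most a small multiple of $\sqrt n$. The existence of codes with $\lambda$ of order $n$ is known: see Gaborit and Z\'emor~\cite{GZ} for binary codes of rate $1/2$, Yuan and Zhu~\cite{YZ} for all $q$ and all rates, and also~\cite{Exceed}. Upper bounds on the proportion can also be drawn from covering theorems for random codes~\cite{Blinovsky,Doron}, since a code of covering radius less than $d$ has no proper supercode of distance at least $d$. We know of no earlier bound with an exponent of order $n^2$. Moreover, our proof of~\eqref{eq:intro3} needs the uniform loss per dimension in~\eqref{eq:intro2}.

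Linial and Mosheiff~\cite{LM} and Samorodnitsky~\cite{Sam} studied high central moments of the number of codewords of a given weight. Markov's inequality applied to those moments cannot give~\eqref{eq:intro2}, because of codes with \emph{too many} such words (Remark~\ref{rem:sign}). We first delete the large Fourier coefficients of a Hamming sphere. They are nonnegative, so they can be discarded when one looks for codes with \emph{no} word on the sphere. We then bound a moment of linear order of what remains, using Edmonds' base packing theorem.

\paragraph{Outline.} Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:cones} proves the general estimates for subspaces avoiding a cone. Section~\ref{sec:codes} applies them to codes and their equivalence classes, and briefly to the rank metric. Section~\ref{sec:total} treats the sum over all dimensions and the limit laws.

\section{Preliminaries and problem statement}\label{sec:prelim}

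The prime power $q$ is fixed throughout, and $[m]=\{1,\dots,m\}$. Constants, including implied ones, depend only on $q$ and on the parameters declared to be fixed. Estimates are asserted for $n$ large enough in terms of the same data.

A \textbf{code} is a subspace of $\F_q^n$, and $\wt(x)$ is the Hamming weight of $x$. We write $S_w$ for the set of vectors of weight $w$, and $B_d=S_1\cup\dots\cup S_{d-1}$. Let $\G(k,n,d)$ be the set of $k$-dimensional codes disjoint from $B_d$. We have $K_q>1/4$, and the product formula for the $q$-binomial coefficient gives
\begin{equation}\label{eq:qbin}
q^{k(n-k)}\le\binom nk_q\le4q^{k(n-k)},\qquad
\binom nk_q=\frac{q^{k(n-k)}}{K_q}\bigl(1+O(q^{-k}+q^{k-n})\bigr).
\end{equation}
Let $H_q(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x)$, and define $\delta_*\in(0,1-1/q)$ by $H_q(\delta_*)=1/2$. For $2\le d\le(1-1/q)n$, the usual estimates for Hamming balls give
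\begin{equation}\label{eq:entropy}
-O(\log n)\le\log_q\lambda(k,n,d)-\bigl(k-n+nH_q(d/n)\bigr)\le0.
\end{equation}

\begin{notation}
Let $\Gamma$ be the group generated by the $n\times n$ monomial matrices and the field automorphisms, and let $h=|\mathrm{Aut}(\F_q)|$. We choose one of four groups: the trivial group, the permutation group, the monomial group, or $\Gamma$. Its image in $\Gamma/\F_q^*$ has order
\[
\omega_n=1,\qquad n!,\qquad n!(q-1)^{n-1},\qquad hn!(q-1)^{n-1},
\]
respectively. The number of its orbits on $\G(k,n,d)$ is $\Num_{k,n,d}$, and $\Num_{n,d}=\sum_k\Num_{k,n,d}$. Every result below holds for each of the four choices.
\end{notation}

The theorems of Hou~\cite{Hou05,Hou09}, together with the formula for $\sum_k\binom nk_q$ in~\cite[Section~5]{DGR}, state that
\begin{equation}\label{eq:Hou}
K_q\,\omega_n\,\Num_{n,1}\sim\sum_{k\in\Z}q^{k(n-k)}.
\end{equation}

\begin{definition}
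A \textbf{cone} is a nonempty set $S\subseteq\F_q^n\setminus\{0\}$ closed under multiplication by $\F_q^*$. For $0\le k\le n$, let $P_k(S)$ be the proportion of $k$-dimensional subspaces disjoint from $S$. We put
\[
\sigma=\frac{|S|}{q^n},\qquad\lambda=\frac{\sigma q^k}{q-1},\qquad
\beta=\max_{z\in\F_q^n}\Prob(x+x'+z\in S),
\]
where $x,x'$ are independent and uniform in $S$. For $S=B_d$, this $\lambda$ agrees with~\eqref{eq:lambda}.
\end{definition}

Passing to a random subspace shows that $P_k(S)$ is nonincreasing in $k$. Let $G$ be a uniform $k\times n$ matrix over $\F_q$, and let $X$ be the number of projective points $\langle a\rangle\le\F_q^k$ with $aG\in S$. The matrix has rank $k$ with probability at least $\max\{K_q,1-q^{k-n}\}$, and in that case its row space is uniform. Hence
\begin{equation}\label{eq:model}
P_k(S)\le4\,\Prob(X=0),\qquad|P_k(S)-\Prob(X=0)|\le q^{k-n}.
\end{equation}

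Fix a nontrivial additive character $\chi$ of $\F_q$. The function $f=f_S=\one_S/\sigma$ has the expansion $f(x)=\sum_u\hat f(u)\chi(u\cdot x)$, where $\hat f(u)$ is the average of $\chi(u\cdot x)$ over $x\in S$. The function $\hat f$ is real and even, $|\hat f|\le\hat f(0)=1$, and $\sum_u\hat f(u)^2=1/\sigma$. For every $\Lambda\subsetneq\F_q^n$,
\begin{equation}\label{eq:beta}
\max\{\sigma,1/|S|\}\le\beta\le\sigma|\Lambda|+\max_{u\notin\Lambda}|\hat f(u)|.
\end{equation}
For the lower bounds, average over $z$, or take $z\in S$ and consider the event $x'=-x$. The upper bound follows from $\Prob(x+x'+z\in S)=\sigma\sum_u\hat f(u)^3\chi(u\cdot z)$.

An \textbf{information set} of a subspace $U\le\F_q^E$ is a set $F\subseteq E$ for which the projection $U\to\F_q^F$ is bijective. We use the base packing theorem in the following form.

\begin{theorem}[Edmonds~\cite{Edmonds}]\label{thm:edmonds}
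Let $p$ be a positive integer. Suppose that, for every $J\subseteq E$, the vectors of $U$ supported in $J$ form a space of dimension at most $|J|/p$. Then $U$ has $p$ pairwise disjoint information sets.
\end{theorem}

\paragraph{Problem statement.} We want to estimate $\Num_{k,n,d}$ and $\Num_{n,d}$ as $n\to\infty$, chiefly for $d$ proportional to $n$. We also want to describe the distribution $k\mapsto\Num_{k,n,d}/\Num_{n,d}$.

\section{Subspaces avoiding a cone}\label{sec:cones}

In this section we fix $0<\gamma\le1$ and set
\[
m=2\lfloor\gamma n/8\rfloor,\qquad T=q^{2+5/\gamma}.
\]
Thus $m$ is even and $\gamma n/5\le m\le\gamma n/4$.

\subsection{Points of a cone in a random span}

We first show that random elements of $S$ span few other elements of $S$. The two lemmata below are a version of the increasing chain argument of Guruswami, H{\aa}stad and Kopparty~\cite{GHK}. We give the proofs because we need moments of linear order.

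\begin{lemma}\label{lem:chain}
Let $r,s\ge1$ and $A\subseteq\F_q^r$ with $|A|>rq^{2s-1}$. There are $b\in A$, vectors $v_1,\dots,v_s\in A-b$, and two-element sets $I_1,\dots,I_s\subseteq[r]$ such that each $v_t$ is nonzero at both positions of $I_t$ and vanishes on $I_1\cup\dots\cup I_{t-1}$.
\end{lemma}

\begin{proof}
Let $A'\subseteq\F_q^r$ with $|A'|>rq$. We claim that there are positions $i\ne j$ such that, for all $a,a'\in\F_q$, some $z\in A'$ has $z_i\ne a$ and $z_j\ne a'$. Otherwise, for every pair $i\ne j$, some product $(z_i-a)(z_j-a')$ vanishes on $A'$. Every monomial involving two variables then agrees on $A'$ with a polynomial of lower degree. The functions on $A'$ are therefore spanned by $1$ and the powers $z_i,\dots,z_i^{q-1}$ for $i\in[r]$. This gives $|A'|\le1+r(q-1)\le rq$, a contradiction.

Put $A_0=A$. For $t=1,\dots,s$, apply the claim to $A_{t-1}$ to get a pair $I_t$. Let $A_t$ consist of the elements of $A_{t-1}$ having a fixed most frequent restriction to $I_t$. Choose $b_t\in A_{t-1}$ that differs from this restriction in both positions. Since $|A_t|\ge|A_{t-1}|/q^2$, all $s$ steps are possible. Take any $b\in A_s$ and put $v_t=b_t-b$.
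\end{proof}

Let $x_1,\dots,x_r$ be independent and uniform in $S$. We denote by $L_r$ the number of $z\in\F_q^r$ with $\sum_iz_ix_i\in S$.

\begin{lemma}\label{lem:span}
If $\beta\le2q^{-\gamma n}$, then $\E L_r^j\le(Tn)^j$ for all $0\le r,j\le m$.
\end{lemma}

\begin{proof}
Since $L_0=0$, we may assume $r\ge1$. By Jensen's inequality we may assume $j=m$. If $L_r>rq^{2s-1}$, Lemma~\ref{lem:chain} gives $v_1,\dots,v_s$ and a vector $x_0=\sum_ib_ix_i$ such that
\[
x_0+\sum_iv_{t,i}x_i\in S\qquad(t=1,\dots,s).
\]
For a fixed $x_0\in\F_q^n$ and fixed $v_1,\dots,v_s$ of this shape, these conditions hold with probability at most $\beta^s$. Indeed, the two variables indexed by $I_1$ occur only in the first condition, with nonzero coefficients. As $S$ is a cone, averaging over them gives a factor at most $\beta$. We then average over the variables indexed by $I_2$, and so on.

A union bound gives $\Prob(L_r>rq^{2s-1})\le q^{n+rs}\beta^s$. Since $q^{3m}\beta\le1/2$,
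\[
\E L_r^m\le(rq)^m+\sum_{s\ge1}(rq^{2s+1})^mq^{n+ms}\beta^s\le2q^n(rq)^m\le(Tn)^m.\qedhere
\]
\end{proof}

\subsection{The Poisson range}

As in~\cite{HHLT,YZ}, we separate linearly independent tuples from dependent ones. Lemma~\ref{lem:span} controls the dependent tuples up to linear size.

\begin{proposition}\label{prop:poisson}
There is $c>0$ such that every cone with $\beta\le2q^{-\gamma n}$ satisfies
\[
P_k(S)=e^{-\lambda}\bigl(1+O(e^{-cn})\bigr)\qquad\text{whenever }\lambda\le cn.
\]
\end{proposition}

\begin{proof}
Fix $0<\xi\le\gamma/10$ with $(2eT/\xi)^\xi\le q^{\gamma/12}$. Put $J=\lfloor\xi n\rfloor$, so that $2J\le m$, and assume $\lambda\le J/e^2$. For $1\le j\le J$, the quantity $j!\,\E\binom Xj$ is the expected number of ordered $j$-tuples of distinct points counted by $X$.

The independent tuples contribute $\prod_{i=0}^{j-1}\max\{0,\lambda-\sigma q^i/(q-1)\}$. This differs from $\lambda^j$ by at most $\sigma q^j\lambda^{j-1}$.

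In a dependent tuple, choose $r<j$ positions that form a basis of its span. Conditionally on lying in $S$, the images under $G$ of these basis vectors are independent and uniform in $S$. Each remaining point is a combination of the basis with at least two nonzero coefficients. The probability that some such combination is mapped into $S$ is at most $q^r\beta$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:span}, the dependent tuples contribute at most
\[
\sum_{r<j}\binom jr\lambda^r(q^r\beta)^{1/2}\bigl(\E L_r^{2(j-r)}\bigr)^{1/2}\le(q^J\beta)^{1/2}(\lambda+Tn)^j.
\]
Using $\sigma\le\beta$, we obtain
\[
\sum_{j\le J}\Bigl|\E\binom Xj-\frac{\lambda^j}{j!}\Bigr|
\le q^{-\gamma n/3}\sum_{j\le J}\frac{(2Tn)^j}{j!}
\le q^{-\gamma n/3}\Bigl(\frac{2eT}\xi\Bigr)^{\xi n}\le q^{-\gamma n/4}.
\]
The Bonferroni inequalities and Taylor's theorem now give
\[
|\Prob(X=0)-e^{-\lambda}|\le q^{-\gamma n/4}+2\lambda^J/J!\le q^{-\gamma n/4}+2e^{-J}.
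\]
Moreover $q^{k-n}=(q-1)\lambda/|S|\le qn\beta$ by~\eqref{eq:beta}. Hence~\eqref{eq:model} yields $P_k(S)=e^{-\lambda}+O(e^{-2cn})$ for some $0<c<\xi/e^2$. The statement follows for $\lambda\le cn$.
\end{proof}

\subsection{Beyond the Poisson range}

Fix also an integer $p\ge2$. We say that a cone $S$ has property $(\ast)$ if there is a set $\Lambda=-\Lambda\subseteq\F_q^n$ containing $0$ such that
\begin{equation}
\hat f\ge0\text{ on }\Lambda,\qquad
\sigma|\Lambda|^p\le q^{-\gamma n},\qquad
\Bigl(\sum_{u\notin\Lambda}|\hat f(u)|^p\Bigr)^{1/p}\le q^{-\gamma n}.\tag{$\ast$}
\end{equation}
By~\eqref{eq:beta}, such a cone has $\beta\le2q^{-\gamma n}$. We define the real-valued function $\varphi$ and the random variable $Y$ by
\[
\varphi(x)=\sum_{u\notin\Lambda}\hat f(u)\chi(u\cdot x),\qquad Y=q^{-k}\sum_{a\in\F_q^k}\varphi(aG).
\]
The next estimate is the main technical step of the paper.

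\begin{proposition}\label{prop:moment}
Assume $(\ast)$, and suppose that $Q=\lambda/(Tn)\ge1$. Then
\[
\E Y^m\le\bigl(q^{-\gamma n}+4Q^{-1/p}\bigr)^m.
\]
\end{proposition}

\begin{proof}
Write $\varepsilon=q^{-\gamma n}$ and $M=|\Lambda|$. Let $a_1,\dots,a_m$ be uniform in $\F_q^k$, independent of each other and of $G$. Then $\E Y^m=\E\prod_i\varphi(a_iG)$. For $I\subseteq[m]$ put
\[
\nu(I)=|I|-\dim\langle a_i:i\in I\rangle.
\]
Call a set $D\subseteq[m]$ \emph{dense} if $p(\nu(D)-\nu(I))\ge|D\setminus I|$ for every $I\subseteq D$.

\smallskip
\emph{Step 1: splitting a tuple.} Fix $a_1,\dots,a_m$ and choose $D\subseteq[m]$ maximising $p\nu(D)-|D|$. Put $E=[m]\setminus D$. Comparison with the subsets of $D$ shows that $D$ is dense. Comparison with its supersets gives
\begin{equation}\label{eq:sparse}
\nu(D\cup J)-\nu(D)\le|J|/p\qquad\text{for all }J\subseteq E.
\end{equation}
Let $V=\langle a_i:i\in D\rangle$ and $U=\{z\in\F_q^E:\sum_{i\in E}z_ia_i\in V\}$. The left side of~\eqref{eq:sparse} is the dimension of the space of vectors of $U$ supported in $J$. By Theorem~\ref{thm:edmonds}, $U$ has disjoint information sets $F_1,\dots,F_p$.

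\smallskip
\emph{Step 2: cancellation outside $D$.} Keep the tuple fixed and condition on $(a_iG)_{i\in D}$. The columns of $G$ remain independent, and each is uniform on a coset of $V^\perp$. For $(u_i)_{i\in E}\in(\F_q^n)^E$, the conditional expectation of $\chi(\sum_{i\in E}u_i\cdot a_iG)$ is therefore zero unless $(u_{i,l})_{i\in E}\in U$ for every $l\in[n]$. Let $\mathcal U$ be the set of tuples $(u_i)$ that satisfy this condition. For each $t$, projection is a bijection from $\mathcal U$ to $(\F_q^n)^{F_t}$.

The coefficients $\hat\varphi=\hat f\,\one_{\F_q^n\setminus\Lambda}$ satisfy $\sum_u|\hat\varphi(u)|^p\le\varepsilon^p$, and hence $|\hat\varphi|\le\varepsilon$. We use the latter bound outside $F_1\cup\dots\cup F_p$, and H\"older's inequality on the remaining factors:
\begin{align*}
\Bigl|\E_G\Bigl[\prod_{i\in E}\varphi(a_iG)\Bigm|(a_iG)_{i\in D}\Bigr]\Bigr|
&\le\sum_{(u_i)\in\mathcal U}\ \prod_{i\in E}|\hat\varphi(u_i)|\\
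&\le\varepsilon^{|E|-\sum_t|F_t|}\prod_{t=1}^p\Bigl(\sum_{(u_i)\in\mathcal U}\ \prod_{i\in F_t}|\hat\varphi(u_i)|^p\Bigr)^{1/p}
\le\varepsilon^{|E|}.
\end{align*}
The set $D$ depends on the tuple, so we sum over all possibilities for it. Since $|\varphi|\le f+M$, this gives
\begin{equation}\label{eq:reduction}
\E Y^m\le\sum_{D\subseteq[m]}\varepsilon^{m-|D|}\sum_{I\subseteq D}
\E\Bigl[\one_{\{D\text{ dense}\}}\,M^{|D\setminus I|}\prod_{i\in I}f(a_iG)\Bigr].
\end{equation}

\emph{Step 3: the dense part.} Now fix $I\subseteq D$ and let the tuple be random. If $D$ is dense, then $\nu(D)\ge|D|/p$ and $p(\nu(D)-\nu(I))\ge|D\setminus I|$. As $Q,M\ge1$, we get
\begin{equation}\label{eq:weights}
\one_{\{D\text{ dense}\}}\,M^{|D\setminus I|}\le Q^{-|D|/p}\,Q^{\nu(I)}\,(QM^p)^{\nu(D)-\nu(I)}.
\end{equation}
Condition on $G$ and $(a_i)_{i\in I}$, and reveal the vectors indexed by $D\setminus I$ one at a time. A vector raises $\nu$ by one if it lies in the span of the previous ones, and otherwise leaves $\nu$ unchanged. The first case has probability at most $q^{m-k}$. Since $Q\le\sigma q^k$, property $(\ast)$ gives $QM^pq^{m-k}\le\sigma M^pq^m\le1$. The last factor in~\eqref{eq:weights} thus has conditional expectation at most $2^{|D\setminus I|}$.

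It remains to bound $\E[Q^{\nu(I)}\prod_{i\in I}f(a_iG)]$. We sum over the sets $F\subseteq I$ that may index a basis of $\langle a_i:i\in I\rangle$. For such a set, $\nu(I)=|I\setminus F|$. Given independent vectors $(a_i)_{i\in F}$, their images $a_iG$ are independent and uniform in $\F_q^n$. Weighting by $\prod_{i\in F}f(a_iG)$ makes these images independent and uniform in $S$. For $j\in I\setminus F$, the average over $a_j$ of
\[
\one_{\{a_j\in\langle a_i\,:\,i\in F\rangle\}}\,f(a_jG)
\]
then equals $L_{|F|}/(\sigma q^k)$. Lemma~\ref{lem:span} and $QTn=\lambda\le\sigma q^k$ give
\[
\E\Bigl[Q^{\nu(I)}\prod_{i\in I}f(a_iG)\Bigr]
\le\sum_{F\subseteq I}\Bigl(\frac Q{\sigma q^k}\Bigr)^{|I\setminus F|}\E L_{|F|}^{|I\setminus F|}\le2^{|I|}.
\]
Each expectation in~\eqref{eq:reduction} is therefore at most $(2Q^{-1/p})^{|D|}$. There are $2^{|D|}$ choices of $I$, and the binomial theorem finishes the proof.
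\end{proof}

\begin{theorem}\label{thm:cone}
There is $c=c(q,\gamma,p)>0$ such that every cone with property $(\ast)$ satisfies
\[
P_k(S)\le4\,(1+\lambda/n)^{-cn}\qquad\text{for all }0\le k\le n.
\]
\end{theorem}

\begin{proof}
By orthogonality of characters,
\[
Y=q^{-k}\sum_{a\in\F_q^k}f(aG)-\sum_{u\in\Lambda,\ Gu^\top=0}\hat f(u).
\]
The second sum has nonnegative terms and includes $\hat f(0)=1$. If $X=0$, the first sum vanishes, and so $Y\le-1$. Since $m$ is even, \eqref{eq:model} gives $P_k(S)\le4\,\E Y^m$.

Let $\gamma'=\min\{\gamma,1/p\}$. We have $Q\le q^n$, so $q^{-\gamma n}\le Q^{-\gamma}$. If $\lambda\ge Cn$ for a sufficiently large constant $C\ge T$, Proposition~\ref{prop:moment} gives
\[
P_k(S)\le4\,(5Q^{-\gamma'})^m\le4\,(1+\lambda/n)^{-\gamma'm/2}.
\]
Let $c_1$ be the constant of Proposition~\ref{prop:poisson}. If $\lambda\le c_1n$, then $P_k(S)\le2e^{-\lambda}\le2(1+\lambda/n)^{-n}$. Finally, suppose $c_1n<\lambda<Cn$. Lower $k$ until $\lambda$ falls in $(c_1n/q,c_1n]$. By monotonicity, the original proportion is at most $2e^{-c_1n/q}$, which is at most $2(1+C)^{-cn}$ for small $c$.
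\end{proof}

\begin{remark}\label{rem:sign}
Let $q=2$. With probability $2^{-k}$, all rows of $G$ have even weight. In that case $X=0$ for every sphere of odd radius, which explains the sign condition in $(\ast)$. For a sphere of even radius, the same event doubles the expectation of $X$. By Jensen's inequality, $\E(X/\E X-1)^j\ge2^{-k}$ for every even $j$. This is why we work with $Y$ instead of the centred variable $X-\E X$.
\end{remark}

\section{Codes with given dimension and minimum distance}\label{sec:codes}

In this section we fix a small $\alpha>0$. In the first two subsections we assume
\begin{equation}\label{eq:range}
\alpha n\le d\le(1-1/q-\alpha)n.
\end{equation}

\subsection{The proportion of codes with distance at least $d$}

The Fourier coefficient of $f_{S_w}$ at $u$ depends only on $i=\wt(u)$. We denote it by $\kappa_w(i)$; it is a normalised Krawtchouk polynomial. For $q=2$ we have $\kappa_w(n-i)=(-1)^w\kappa_w(i)$. Put $\|u\|=\wt(u)$ if $q>2$, and $\|u\|=\min\{\wt(u),n-\wt(u)\}$ if $q=2$. The following estimates are of a standard kind.

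\begin{lemma}\label{lem:kraw}
There is $b>0$ such that the following hold for $\alpha n/2\le w\le(1-1/q-\alpha)n$.
\begin{enumerate}
\item $\kappa_w(i)>0$ for $0\le i\le\alpha^2n/4$.
\item $|\kappa_w(\wt(u))|\le(n+1)\,q^{-b\|u\|}$ for every $u\in\F_q^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_w$ and $\tau=1-\frac{qw}{(q-1)n}$, so that $\alpha\le\tau\le1$. For $x\in S_w$, the average of $\chi(v\cdot x)$ over $v\in S_1$ is $\tau$. Adding a uniform $v\in S_1$ to a vector of weight $i$ therefore gives
\[
\tau\kappa(i)=\Bigl(1-\frac in\Bigr)\kappa(i+1)+\frac in\cdot\frac{(q-2)\kappa(i)+\kappa(i-1)}{q-1}.
\]
We have $\kappa(0)=1$ and $\kappa(1)=\tau$. Suppose that $\kappa(i)\ge\frac\tau2\kappa(i-1)>0$ and $i\le\tau^2n/4$. Then the last fraction is at most $2\kappa(i)/\tau$, and so $\kappa(i+1)\ge\frac\tau2\kappa(i)$. The first part follows by induction.

For the second part, note that $|S_w|\kappa(i)$ is the coefficient of $z^w$ in $(1+(q-1)z)^{n-i}(1-z)^i$. Put $\rho=\frac w{(q-1)(n-w)}$, which lies in $[\alpha/(2q),1]$. The largest of the $n+1$ terms in the binomial expansion of $(1+(q-1)\rho)^n$ is $|S_w|\rho^w$. Cauchy's estimate gives
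\[
|\kappa(i)|\le(n+1)\max_{|z|=\rho}
\Bigl(\frac{|1+(q-1)z|}{1+(q-1)\rho}\Bigr)^{n-i}\Bigl(\frac{|1-z|}{1+(q-1)\rho}\Bigr)^i.
\]
Both fractions are at most $1$. For $q>2$, the second is at most $(1+\rho)/(1+2\rho)$. For $q=2$, their product is at most $(1+\rho^2)/(1+\rho)^2$. These two bounds are uniformly smaller than $1$ for $\rho\in[\alpha/(2q),1]$.
\end{proof}

\begin{proposition}\label{prop:hamming}
Assume~\eqref{eq:range}, and let $\lambda=\lambda(k,n,d)$. There is $c>0$ such that $P_k(B_d)=e^{-\lambda}(1+O(e^{-cn}))$ for $\lambda\le cn$, and $P_k(B_d)\le4(1+\lambda/n)^{-cn}$ for all $0\le k\le n$.
\end{proposition}

\begin{proof}
We have $|B_d|\le q^{(1-\xi)n}$, where $\xi=1-H_q(1-1/q-\alpha)>0$. For $0<\eta\le\alpha^2/4$ put
\[
A=\log_q(eq/\eta),\qquad p=\max\{2,\lceil(A+1)/b\rceil\},\qquad\Lambda=\{u:\|u\|\le\eta n\}.
\]
Since $p\eta A\to0$ as $\eta\to0$, we can fix $\eta$ with $p\eta A\le\xi/2$. The usual binomial estimates give $|\Lambda|\le2q^{A\eta n}$. They also show that, for $j>\eta n$, at most $2q^{Aj}$ vectors have $\|u\|=j$. For $w$ as in Lemma~\ref{lem:kraw}, we obtain
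\begin{equation}\label{eq:check}
\frac{|B_d|}{q^n}|\Lambda|^p\le2^pq^{-\xi n/2},\qquad
\sum_{u\notin\Lambda}|\kappa_w(\wt(u))|^p\le2(n+1)^p\sum_{j>\eta n}q^{-j}\le4(n+1)^pq^{-\eta n}.
\end{equation}

The ratio $|S_{w-1}|/|S_w|=\frac w{(q-1)(n-w+1)}$ is at most $1-\alpha$ for $w<d$. Hence the vectors of weight less than $\alpha n/2$ form an exponentially small part of $B_d$. The Fourier transform of $f_{B_d}$ is the average of the $\kappa_w$ with weights $|S_w|/|B_d|$, so it is exponentially small outside $\Lambda$. By~\eqref{eq:beta} and~\eqref{eq:check}, the parameter $\beta$ of $B_d$ is exponentially small. Proposition~\ref{prop:poisson} gives the first assertion.

Now let $w$ be the even element of $\{d-2,d-1\}$. By Lemma~\ref{lem:kraw}, and the symmetry of $\kappa_w$ when $q=2$, the Fourier transform of $f_{S_w}$ is positive on $\Lambda$. By~\eqref{eq:check}, $S_w$ has property $(\ast)$ with $\gamma=\min\{\xi/4,\eta/(2p)\}$. The formula for the ratio of consecutive spheres gives $|S_{d-1}|\ge\alpha|B_d|$ and $|S_{d-2}|\ge\frac\alpha{2q}|S_{d-1}|$. Thus $|S_w|\ge a|B_d|$ with $a=\alpha^2/(2q)$. By Theorem~\ref{thm:cone},
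\[
P_k(B_d)\le P_k(S_w)\le4(1+a\lambda/n)^{-cn}\le4(1+\lambda/n)^{-acn}.\qedhere
\]
\end{proof}

\subsection{Equivalence classes}

We pass to orbits with Burnside's lemma, as in~\cite{Hou05,DGR}. Random codes of rate bounded away from $0$ and $1$ are known to have only scalar monomial automorphisms with high probability~\cite{LWZ}. That is not enough here, because $\G(k,n,d)$ can be a tiny part of the Grassmannian. We need an error term that shrinks with it.

\begin{lemma}\label{lem:burnside}
Assume~\eqref{eq:range} and $\alpha n\le k\le n$, and let $P=P_k(B_d)$. There is $c>0$ such that
\[
P\le\frac{\omega_n\,\Num_{k,n,d}}{\binom nk_q}\le P+e^{-cn}\sqrt P.
\]
\end{lemma}

\begin{proof}
We may assume $P>0$, so that $n-k\ge d-1$ by the Singleton bound. Let $\code$ be a uniform $k$-dimensional code. For $1\ne g\in\Gamma/\F_q^*$, let $\pi_g$ be the probability that $\code\in\G(k,n,d)$ and $g\code=\code$. By Burnside's lemma, the middle term lies between $P$ and $P+\sum_g\pi_g$. Since $\pi_g\le\sqrt{P}\sqrt{\pi_g}$, it suffices to show that $\sum_g\sqrt{\pi_g}$ is exponentially small.

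Suppose that a monomial matrix moves exactly $s$ standard basis vectors. Its fixed space then has codimension at least $s/2$. Indeed, a cycle of length $j\ge2$ contributes at least $j-1$ to the codimension, and a nontrivial diagonal entry contributes $1$.

\smallskip
\emph{Case 1: $g$ is represented by a monomial matrix moving $s$ basis vectors, with $1\le s<d$.} For this representative, $gx-x$ always has weight less than $d$. An invariant code in $\G(k,n,d)$ must therefore lie in the fixed space, and $\pi_g\le q^{-ks/2}$. There are at most $(qn)^s$ such matrices. Their total contribution is at most $\sum_{s\ge1}(qn\,q^{-k/4})^s$, which is exponentially small.

\smallskip
\emph{Case 2: all other $g$.} Fix a representative. We claim that, for every $a\in\F_q$, the kernel $Z$ of the additive map $x\mapsto gx-ax$ has at most $q^{n-d/2}$ elements. This is clear for $a=0$, so let $a\ne0$. If $g$ is linear, then $a^{-1}g$ moves at least $d$ basis vectors, and the claim follows. Otherwise, choose $\mu\in\F_q$ that is moved by the field automorphism of $g$. Then $Z\cap\mu Z=\{0\}$, so $|Z|\le q^{n/2}$.

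Put $t=\lfloor\alpha n/8\rfloor$. Choose $x_1,\dots,x_t$ independently and uniformly in $\F_q^n$, and let $V_i=\langle x_1,gx_1,\dots,x_i,gx_i\rangle$. We have $\dim V_i=\dim V_{i-1}+2$ unless $V_{i-1}$ contains $x_i$ or some $gx_i-ax_i$. Given the earlier vectors, such a failure has probability at most $(q+1)q^{2t-d/2}\le(q+1)q^{-\alpha n/4}$. If $\dim V_t<3t/2$, then at least $t/4$ steps fail. Hence
\[
\Prob(\dim V_t<3t/2)\le2^t\bigl((q+1)q^{-\alpha n/4}\bigr)^{t/4}=q^{-\Omega(n^2)}.
\]
Conditioning on the linear independence of $x_1,\dots,x_t$ costs a factor at most $4$. A uniform $k$-dimensional code containing these vectors is then distributed as $\code$. If it is $g$-invariant, it contains $V_t$. When $\dim V_t\ge3t/2$, this has conditional probability at most $q^{-(n-k)t/2}$. Therefore $\pi_g\le q^{-\Omega(n^2)}$. As $|\Gamma|=q^{O(n\log n)}$, the contribution of this case is negligible.
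\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $q$ and $\alpha>0$. There is $0<c\le1$ such that the following hold for all large $n$, all $\alpha n\le d\le(1-1/q-\alpha)n$ and all $\alpha n\le k\le n$, with $\lambda=\lambda(k,n,d)$.
\begin{enumerate}
\item If $\lambda\le cn$, then
$\displaystyle\Num_{k,n,d}=\frac{q^{k(n-k)}}{K_q\,\omega_n}\,e^{-\lambda}\bigl(1+O(e^{-cn})\bigr)$.
\item For every $\lambda$, we have
$\displaystyle\Num_{k,n,d}\le\frac{16\,q^{k(n-k)}}{\omega_n}\Bigl(1+\frac\lambda n\Bigr)^{-cn}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c_1$ be a constant valid in both Proposition~\ref{prop:hamming} and Lemma~\ref{lem:burnside}, and take $c\le c_1/2$ small. If $\lambda\le cn$, then $P=e^{-\lambda}(1+O(e^{-c_1n}))$. The relative error in Lemma~\ref{lem:burnside} is then $e^{-c_1n}/\sqrt P=O(e^{-cn})$. Both $q^{-k}$ and $q^{k-n}=(q-1)\lambda/|B_d|$ are exponentially small, so~\eqref{eq:qbin} gives the first part. For the second part, use $\omega_n\Num_{k,n,d}\le2\sqrt P\binom nk_q$, Proposition~\ref{prop:hamming} and~\eqref{eq:qbin}.
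\end{proof}

\begin{corollary}\label{cor:quadratic}
Fix $0<\delta<1-1/q$. There is $c=c(q,\delta)>0$ with the following property. For every $\varepsilon>0$ and all large $n$, if $d\ge\delta n$ and $(1-H_q(\delta)+\varepsilon)n\le k\le n$, then either $\Num_{k,n,d}=0$ or
\[
\tfrac14\,q^{-n^2/4}\le\frac{\Num_{k,n,d}}{\Num_{k,n,1}}\le q^{-c\varepsilon n^2}.
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:qbin}, $q^{k(n-k)}/\omega_n\le\Num_{k,n,1}\le4q^{n^2/4}$, which gives the lower bound. For the upper bound we may take $d=\lceil\delta n\rceil$. Then $\lambda/n\ge q^{\varepsilon n/2}$ by~\eqref{eq:entropy}. Apply Theorem~\ref{thm:main} with $\alpha$ chosen in terms of $q$ and $\delta$ only.
\end{proof}

For square $q\ge49$, the algebraic geometry codes of~\cite{TVZ} show that the second alternative occurs for suitable $\delta,\varepsilon$ and infinitely many $n$.

\subsection{The rank metric}

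Theorem~\ref{thm:cone} is not tied to the Hamming metric. In the rank metric, codes beyond the GV bound exist over every field, so we get a two-sided estimate for every $q$. For $\ell\times\ell$ matrices and minimum rank $d$, the GV dimension is $(\ell-d+1)^2+O(1)$. Delsarte~\cite{Delsarte} constructed codes of the largest possible dimension $\ell(\ell-d+1)$.

\begin{theorem}\label{thm:rank}
Let $\alpha\ell\le d-1\le(1-\alpha)\ell$ and $(\ell-d+1)^2+\alpha\ell^2\le k\le\ell(\ell-d+1)$. As $\ell\to\infty$, the proportion of $k$-dimensional subspaces of $\F_q^{\ell\times\ell}$ in which every nonzero matrix has rank at least $d$ is $q^{-\Theta(\ell^4)}$.
\end{theorem}

\begin{proof}
The lower bound holds because one such subspace exists. Put $n=\ell^2$ and $w=d-1$, and let $S$ be the cone of matrices of rank $w$. We have $|S|=\binom\ell w_q\prod_{i<w}(q^\ell-q^i)$, so $\sigma$ is within a factor $4$ of $q^{-(\ell-w)^2}$. Thus $\lambda\ge q^{\alpha n}/(4q)$, and by Theorem~\ref{thm:cone} it suffices to verify $(\ast)$.

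A uniform element of $S$ is a product $AB$ of independent uniform full-rank matrices of sizes $\ell\times w$ and $w\times\ell$. Let $u$ have rank $s$. Condition on $B$, and let $i$ be the rank of $Bu^\top$. After changing bases, the conditional mean of $\chi(\operatorname{tr}(Bu^\top A))$ is the mean of $\chi(A_{11}+\dots+A_{ii})$ over full-rank $\ell\times i$ matrices. Let $\Sigma(\ell,i)$ be the corresponding sum. Summing over the last column gives $\Sigma(\ell,i)=-q^{i-1}\Sigma(\ell-1,i-1)$. The conditional mean therefore has modulus at most $4q^{\binom i2-\ell i}$.

The uniform subspace $\ker B$ meets the column space of $u^\top$ in dimension $s-i$. A given value of $i$ thus has probability at most $\binom si_qq^{-w(s-i)}$. Its contribution to $\hat f(u)$ has modulus at most
\[
16\,q^{-(w-i)(s-i)-\ell i+\binom i2}\le16\min\bigl\{q^{-ws-i(\ell-w-s)},\ q^{-ws/4}\bigr\}.
\]
For the second bound, distinguish whether or not $i\le\min\{w,s\}/2$. If $s\le\alpha\ell/2$, the value $i=0$ contributes at least $q^{-ws}/4$, and the first bound shows that $\hat f(u)>0$. For every $s$, the second bound gives $|\hat f(u)|\le16(\ell+1)q^{-\alpha\ell s/4}$.

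Take $p=\lceil12/\alpha\rceil$ and $\eta=\alpha^2/(4p)$, and let $\Lambda$ be the set of matrices of rank at most $\eta\ell$. At most $q^{2\ell s}$ matrices have rank at most $s$. Hence $\sigma|\Lambda|^p\le4q^{-\alpha^2n/2}$ and $\sum_{u\notin\Lambda}|\hat f(u)|^p\le2(16(\ell+1))^pq^{-\eta n}$. This proves $(\ast)$ with $\gamma=\eta/(2p)$.
\end{proof}

\section{Asymptotics of $\Num_{n,d}$ and of $\Num_{k,n,d}/\Num_{n,d}$}\label{sec:total}

We return to the Hamming metric and let the dimension vary. Raising $k$ by one multiplies the size of the Grassmannian by about $q^{n-2k}$. When the GV rate is not much smaller than $1/2$, the loss per dimension in Theorem~\ref{thm:main} outweighs this gain. The sum over $k$ is then confined to the Poisson range.

For $k\in\Z$ write $\lambda_k=\lambda(k,n,d)$ and $W_k=q^{k(n-k)}e^{-\lambda_k}$, and set $\Num_{k,n,d}=0$ if $k\notin[0,n]$. Put
\[
y=\lambda(n/2,n,d),\qquad\vartheta_n(y)=\sum_{r\in\frac n2+\Z}q^{-r^2}e^{-yq^r}.
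\]
The function $\vartheta_n$ depends only on the parity of $n$, and $\sum_kW_k=q^{n^2/4}\vartheta_n(y)$.

\begin{theorem}\label{thm:total}
There is $\delta_1=\delta_1(q)>\delta_*$ such that, uniformly for $1\le d\le\delta_1n$,
\[
\Num_{n,d}\sim\frac{q^{n^2/4}}{K_q\,\omega_n}\,\vartheta_n(y)
\qquad\text{and}\qquad
\sum_{r\in\frac n2+\Z}\Bigl|\frac{\Num_{n/2+r,n,d}}{\Num_{n,d}}-\frac{q^{-r^2}e^{-yq^r}}{\vartheta_n(y)}\Bigr|\to0
\]
as $n\to\infty$.
\end{theorem}

\begin{proof}
Both assertions follow from
\begin{equation}\label{eq:l1}
\sum_{k\in\Z}\bigl|K_q\,\omega_n\,\Num_{k,n,d}-W_k\bigr|=o\Bigl(\sum_{k\in\Z}W_k\Bigr).
\end{equation}
Let $\alpha=\min\{1/4,\delta_*/2,(1-1/q-\delta_*)/2\}$, and let $c$ be given by Theorem~\ref{thm:main}. Choose $0<\zeta<\min\{c,1/4\}$ so small that
\[
\rho:=(eq/\zeta)^\zeta(1+c)^{\zeta-c}<1.
\]
Then choose $\delta_1\in(\delta_*,1-1/q-\alpha]$ with $2H_q(\delta_1)-1<\zeta$.

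Suppose first that $\alpha n\le d\le\delta_1n$. Let $k_0$ be the largest integer with $\lambda_{k_0}\le\zeta n$. Then $\lambda_{k_0}>\zeta n/q$, and~\eqref{eq:entropy} gives $n-2k_0\le\zeta n$. We split the sum in~\eqref{eq:l1} into three parts.

If $\alpha n\le k\le n$ and $\lambda_k\le cn$, the summand is $O(e^{-cn}W_k)$ by Theorem~\ref{thm:main}.

If $\alpha n\le k\le n$ and $\lambda_k>cn$, then $k>k_0$. We have $q^{k-k_0}=\lambda_k/\lambda_{k_0}\le q\lambda_k/(\zeta n)$, and therefore
\[
q^{k(n-k)}\le q^{k_0(n-k_0)}q^{(k-k_0)\zeta n}\le W_{k_0}\Bigl(\frac{eq}\zeta\Bigr)^{\zeta n}\Bigl(1+\frac{\lambda_k}n\Bigr)^{\zeta n}.
\]
Both $W_k$ and $K_q\omega_n\Num_{k,n,d}$ are at most $16q^{k(n-k)}(1+\lambda_k/n)^{-cn}$. Hence the summand is at most $16\rho^nW_{k_0}$, and there are at most $n$ such summands.

The terms with $k<\alpha n$ or $k>n$ contribute at most $q^{3n^2/16+O(n\log n)}$ in total. This is negligible, because $W_k\ge e^{-\zeta n}q^{(1-\zeta^2)n^2/4}$ for $k=\min\{k_0,\lfloor n/2\rfloor\}$. This proves~\eqref{eq:l1} for $d\ge\alpha n$.

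Now let $d<\alpha n$, and put $d'=\lceil\alpha n\rceil$. At distance $d'$ we have $y\to0$, since $\alpha<\delta_*$. By dominated convergence, $\sum_kW_k\sim\sum_kq^{k(n-k)}$ at that distance. By the case already treated and by~\eqref{eq:Hou}, both $K_q\omega_n\Num_{n,d'}$ and $K_q\omega_n\Num_{n,1}$ are asymptotic to the same sum. For each $k$, the numbers $\Num_{k,n,d}$ and $W_k$ lie between their values at distances $d'$ and $1$. Replacing $d'$ by $d$ thus changes the left side of~\eqref{eq:l1} by $o(\sum_kW_k)$.
\end{proof}

The parameter $y$ determines the limit law of the dimension.

\begin{corollary}\label{cor:laws}
Let $1\le d=d(n)\le\delta_1n$. Let $\mathbf k$ be the dimension of a uniformly chosen class of codes of length $n$ and minimum distance at least $d$.
\begin{enumerate}
\item Suppose that $y\to y_0\in[0,\infty)$ along a sequence of lengths of fixed parity. Then $\mathbf k-n/2$ converges in distribution to the law $q^{-r^2}e^{-y_0q^r}/\vartheta_n(y_0)$. For $y_0=0$, this is the discrete Gaussian $\theta_3$ law (even $n$) or $\theta_2$ law (odd $n$) with nome $1/q$.
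\item Suppose that $y\to\infty$. Then, with probability tending to $1$, the dimension $\mathbf k$ lies in a set of at most two consecutive integers determined by $n$ and $d$. These integers $k$ satisfy $\lambda_k=\Theta(\log y)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first part follows from Theorem~\ref{thm:total} and dominated convergence. For the second, the logarithm of the ratio between the terms of $\vartheta_n(y)$ at $r+1$ and at $r$ is
\[
\psi(r)=-(2r+1)\ln q-(q-1)yq^r.
\]
This decreasing function has a unique real zero $r_*$. Put $s=(q-1)yq^{r_*}=-(2r_*+1)\ln q$. Then $s/2+\ln s=\ln y+O(1)$, so $s\sim2\ln y$. We have
\[
\psi(r_*+t)=-2t\ln q-s(q^t-1).
\]
This is at most $-s/4$ for $t\ge1/2$, and at least $s/4$ for $t\le-1/2$. The terms with $r$ outside the open interval $(r_*-1/2,r_*+3/2)$ therefore make up a fraction at most $2e^{-s/4}$ of $\vartheta_n(y)$. The interval contains at most two points of $n/2+\Z$, and at these points $yq^r=\Theta(s)$. Theorem~\ref{thm:total} transfers the conclusion to $\mathbf k$.
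\end{proof}

\begin{corollary}\label{cor:transition}
Fix $0<\delta<1$ and let $d=\lfloor\delta n\rfloor$. Then $\log_q\Num_{n,d}\sim n^2/4$ if and only if $\delta\le\delta_*$. If $\delta_*<\delta\le\delta_1$, then
\begin{equation}\label{eq:log}
\log_q\Num_{n,d}=H_q(\delta)\bigl(1-H_q(\delta)\bigr)n^2+O(n\log n),
\end{equation}
and all but a vanishing fraction of these classes consist of codes of size $\Theta(nq^n/|B_d|)$.
\end{corollary}

\begin{proof}
If $\delta\le\delta_*$, then $y\le1$ by~\eqref{eq:entropy}. Thus $\vartheta_n(y)=\Theta(1)$, and Theorem~\ref{thm:total} gives $\log_q\Num_{n,d}\sim n^2/4$. If $\delta_*<\delta\le\delta_1$, then $\log y=\Theta(n)$. By Corollary~\ref{cor:laws}, the dominant dimensions have $\lambda_k=\Theta(n)$, which is the claim about the size. By~\eqref{eq:entropy} they satisfy $k=(1-H_q(\delta))n+O(\log n)$, and evaluating $W_k/\omega_n$ gives~\eqref{eq:log}. The leading coefficient in~\eqref{eq:log} is less than $1/4$. Since $\Num_{n,d}$ is nonincreasing in $d$, the first assertion also holds for $\delta>\delta_1$.
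\end{proof}

\paragraph{What remains open.} It is natural to ask whether~\eqref{eq:log} holds for every $\delta\in(\delta_*,1-1/q)$. Our argument does not show this, since the constant in Theorem~\ref{thm:main} is too small to offset the growth of the Grassmannian at low rates. We also do not know the true dependence on $\varepsilon$ in Corollary~\ref{cor:quadratic}. Our bounds limit the number of codes beyond the GV rate, but they do not decide whether binary ones exist.

\end{document}
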